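# Sample Size for Bilevel Stochastic Programming Problems with Probabilistic and Quantile Criteria: Tame Data and the Quasianalyticity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample approximations of bilevel stochastic programming problems with probabilistic and quantile criteria are studied for an infinite set of leader's strategies in $\mathbb R^r$. The data are assumed to be Borel and, for each fixed realization of the random parameters, definable in one and the same o-minimal structure. The Vapnik–Chervonenkis dimension of such a problem can be infinite. We prove that the sample probability function converges uniformly for every distribution. We give a sufficient sample size for both criteria, with the accuracy $\epsilon$ measured in the probability level. This size depends on the distribution, but for a fixed confidence it can be determined from $O(r/\epsilon)$ pilot observations. For the probabilistic criterion, this order is optimal. For linear followers with coefficients in a strongly log-convex Denjoy–Carleman class on a cube, we obtain a dichotomy. If the class is quasianalytic, the above guarantees apply. Otherwise it contains a problem for which every statistical procedure fails under some distribution.

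**Keywords:** Bilevel programming · Sample approximation · Sample size · Probabilistic criterion · Quantile criterion · O-minimal structure · Quasianalytic class

## 1 Introduction

In a bilevel problem, a leader selects a strategy and a follower responds by solving an optimization problem that depends on it [1]. When the data are random, the leader can maximize the probability that the losses stay below a given level, or minimize a quantile of the losses [2]. The follower's response can jump, so the losses can be discontinuous and nonconvex even for smooth data.

An unknown distribution is usually replaced by a sample. The convergence of this approximation for the two criteria is studied in [3]. Ivanov and Ignatov [4] consider a linear follower whose coefficients are continuous in the leader's strategy and measurable in the random parameters. They give conditions for the convergence of optimal values and solution sets. A sample size guaranteeing nearly optimal strategies for the probabilistic criterion is known when the strategy set is finite [5]. The cases of an infinite strategy set and of the quantile criterion are left open in [4].

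The known approaches to infinite strategy sets need additional structure. Lipschitz constraints can be treated after tightening them [6]. Convex problems are treated in [7], and their mixed integer versions in [8]. The classical uniform law of large numbers requires that, at each strategy, a jump of the integrand has probability zero [9]. Without such assumptions one can use the Vapnik–Chervonenkis (VC) dimension [10]. It is finite if the data are definable in an o-minimal structure *jointly* in the strategy and the random parameters [11]. An abstract criterion of uniform convergence under all distributions is given in [12], but it yields no sample size.

In this paper, the dependence on the random parameters is only Borel, and definability is required for each realization separately. This covers linear followers with coefficients analytic in the strategy on a cube, as well as nonconvex followers with definable data. We prove uniform convergence under every distribution, with an explicit distribution-dependent sample size (Theorem 1). We show that this size can be determined from $O(r/\epsilon)$ pilot observations (Theorem 2), and that this order is necessary for the probabilistic criterion (Theorem 3). Finally, among strongly log-convex Denjoy–Carleman classes, quasianalyticity is exactly the condition under which all problems with a linear follower can be solved from samples (Theorem 4). In particular, under the assumptions of [4] alone, a sufficient sample size need not exist for any method, even if it may depend on the distribution.

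The proofs use several known ideas. Lemma 3 is a version of the vertical decomposition [13]; its bound $2d$ is known for hyperplanes [14]. Related decompositions of jointly definable families are studied in [15]. The leave-one-out argument goes back to [7,16], and the passage from a random cover to a packing bound is related to [17]. Two-stage sampling is due to Stein [18]. Counterexamples with unobserved coordinates appear in [19]. The o-minimality of quasianalytic classes is proved in [20].

## 2 Statement

Let $X$ be a random element of a Polish space $\mathcal X$ with Borel distribution $\mathbf P$. Every such space is Borel isomorphic to a closed subset of $\mathbb R$, so $X$ may be regarded as a random vector. Let $U\subset\mathbb R^r$ be a nonempty set of leader's strategies. The follower's problem is
$$\mathcal Y^*(u,x):=\operatorname*{Arg\,min}_{y\in\mathbb R^s}\{F(u,y,x)\mid y\in\mathcal Y(u,x)\}.\tag{1}$$
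The follower is called linear if, as in [4],
$$F(u,y,x)=c(u,x)^\top y,\qquad \mathcal Y(u,x)=\{y\mid A(u,x)y\ge b(u,x),\ y\ge0\}.$$
Given a leader's loss function $\Psi$ with values in $\mathbb R^*=[-\infty,+\infty]$, put
$$\Phi(u,x):=\inf_{y\in\mathcal Y^*(u,x)}\Psi(u,y,x).\tag{2}$$
The probability and quantile functions are
$$P_\varphi(u):=\mathbf P\{\Phi(u,X)\le\varphi\},\qquad \varphi_\alpha(u):=\min\{\varphi\in\mathbb R^*\mid P_\varphi(u)\ge\alpha\},$$
where $\alpha\in(0,1]$. We consider the problems
$$\alpha^*:=\sup_{u\in U}P_\varphi(u),\qquad \varphi^*(\alpha):=\inf_{u\in U}\varphi_\alpha(u),\tag{3}$$
and write $U_\epsilon:=\{u\in U\mid P_\varphi(u)\ge\alpha^*-\epsilon\}$.

Let $X^1,X^2,\dots$ be independent copies of $X$ on a complete probability space with measure $\mathbf P'$. Replacing $\mathbf P$ by the empirical distribution of $X^1,\dots,X^N$ gives functions $P^{(N)}_\varphi$ and $\varphi^{(N)}_\alpha$. The sample versions of problems (3) have optimal values $\alpha_N$, $\varphi_N$ and solution sets $U^{(N)}$, $V^{(N)}$. Both are controlled by
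$$\Delta_N:=\sup_{u\in U,\ \varphi\in\mathbb R}\bigl|P^{(N)}_\varphi(u)-P_\varphi(u)\bigr|.$$
All suprema of random quantities below are suprema of Borel functions over Borel sets. They are therefore universally measurable.

## 3 Tame Loss Functions

An *o-minimal structure* is a sequence of Boolean algebras $\mathcal S_d$ of subsets of $\mathbb R^d$ that contains the semialgebraic sets and is closed under products and coordinate projections, with $\mathcal S_1$ consisting of the finite unions of points and intervals [21]. Its sets, and functions with such graphs, are called *definable*. There is an o-minimal structure containing the exponential function and the restrictions to cubes of all functions analytic near those cubes [22].

Fix an o-minimal structure. A set $G\subset\mathbb R^d\times\mathcal X$ is a *tame family* if it is Borel and all its sections $\{z\mid(z,x)\in G\}$ are definable. A function of $(z,x)$ is *tame* if its epigraph is a tame family. No uniformity in $x$ is required.

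**Lemma 1.** *Consider a formula built from finitely many tame families and polynomial inequalities by logical connectives and quantifiers over real variables other than $x$. The set it defines is a tame family. In particular, $\Phi$ is tame if $U$ is definable and $F$, $\Psi$ and the graph of $\mathcal Y$ are tame.*

*Proof.* For fixed $x$, all these operations preserve definability. The connectives preserve the Borel property, so it remains to consider the projection of a tame family along one real coordinate. The sections along this coordinate are finite unions of points and intervals, and hence are $\sigma$-compact. By the Arsenin–Kunugui theorem, a Borel set with $\sigma$-compact sections has a Borel projection [23, Theorem 18.18].

The graph of $\mathcal Y^*$ is given by such a formula. The inequality $\Phi(u,x)\le\varphi$ means that for each $\varphi'>\varphi$ there is $y\in\mathcal Y^*(u,x)$ with $\Psi(u,y,x)\le\varphi'$. Lemma 1 is proved.

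The same argument applies to the pessimistic loss, where the infimum in (2) is replaced by a supremum.

*Example 1.* Let $U=[0,1]\times[0,2]$, let $X$ be uniform on the set of sequences $(x_j)_{j\ge0}$ in $[0,1]$, and let
$$\Phi(u,x)=u_2-u_1f_x(u_1),\qquad f_x(t)=\sum_{j\ge0}x_j(t/2)^j.$$
This function is tame. Take a Borel set $E$ with $\mathbf P(E)>0$ and numbers $0<t_1<\dots<t_n\le1$. By Fubini's theorem and the invertibility of the Vandermonde matrix, the vectors $(t_if_x(t_i))_{i\le n}$, $x\in E$, cover a set of positive Lebesgue measure. Let $v$ be a density point of this set. Then all $2^n$ sign patterns of $\Phi((t_i,v_i),x)$, $i\le n$, occur for $x\in E$.

Since $n$ is arbitrary, the events $\{\Phi(u,X)\le0\}$ have infinite VC dimension on every set of positive probability. Thus discarding rare realizations does not make the VC theory applicable. Moreover, the indicator of this event is discontinuous at $u=0$ with probability one.

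We now define *cylindrical partitions*. The space $\mathbb R^0$ has one such partition, with one cell. A cylindrical partition $\mathcal D$ of $\mathbb R^d$ is given by a cylindrical partition of $\mathbb R^{d-1}$, called the base, and by finitely many functions $\xi_1<\dots<\xi_l$ on each base cell. The cells over this base cell are the $l$ graphs and the $l+1$ bands below, between and above them. No regularity of the functions is required.

The cell containing $z$ is denoted by $\mathcal D(z)$. A partition is *adapted* to a set $C$ if $C$ is a union of cells. The set $C$ *cuts* a cell if the cell meets both $C$ and its complement. The indicator of $C$ is denoted by $\chi_C$.

For a tame $\Phi$, put $d:=r+1$ and
$$C(x):=\{(u,\varphi)\in U\times\mathbb R\mid\Phi(u,x)\le\varphi\}\subset\mathbb R^d.$$
Given realizations $x^1,\dots,x^m$ and $J\subset\{1,\dots,m\}$, let $\mathcal D_J$ be a cylindrical partition with the fewest cells that is adapted to all $C(x^j)$, $j\in J$. Define
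$$\kappa(x^1,\dots,x^m):=\max_{|J|\le2d}|\mathcal D_J|.\tag{4}$$

**Lemma 2.** *If $\Phi$ is tame, then $\kappa$ is a finite symmetric Borel function.*

*Proof.* Finitely many definable sets have a common adapted cylindrical partition by the cell decomposition theorem [21, Chapter 3]. Hence $\kappa$ is finite. Symmetry is clear.

The type of an adapted partition records the number of functions over each cell at each level, and which cells lie in which sets. There are finitely many types with at most $K$ cells. Since the functions $\xi_i$ are arbitrary, a partition of a given type exists if and only if the following holds. There are points $\xi_1<\dots<\xi_l$ on the first axis such that, for every $z_1$ in each of the $2l+1$ resulting pieces, the slices of the sets at $z_1$ have a partition of the type prescribed for that piece. By induction on the dimension, this is a formula of the kind in Lemma 1, with $\mathcal X^m$ in place of $\mathcal X$. Hence $\{\kappa\le K\}$ is Borel. Lemma 2 is proved.

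The next lemma explains the number $2d$ in (4).

**Lemma 3.** *Let $C_1,\dots,C_N\subset\mathbb R^d$ have a common adapted cylindrical partition, and let $z\in\mathbb R^d$. Then there is a map $I\mapsto J(I)$ on the subsets of $\{1,\dots,N\}$ such that*

*(i) $J(I)\subset I$ and $|J(I)|\le2d$;*

*(ii) $J(I')=J(I)$ whenever $J(I)\subset I'\subset I$;*

*(iii) if a cylindrical partition $\mathcal D$ is adapted to all $C_j$, $j\in J(I)$, then no set $C_i$, $i\in I$, cuts $\mathcal D(z)$.*

*Proof.* We use induction on $d$. For $d=0$, take $J(I)=\emptyset$. For $d\ge1$, write $z=(t,v)$ with $v\in\mathbb R$, and put $C_j[t']:=\{v'\mid(t',v')\in C_j\}$. Each of these fibers has finitely many boundary points. Let $\omega_{j,p}(t')$ be the $p$th from the left, when it exists.

We need one observation. Suppose that $t'$ and $t''$ lie in the same base cell of a partition $\mathcal D$. Take an increasing homeomorphism of $\mathbb R$ sending each $\xi_i(t')$ to $\xi_i(t'')$. It maps the fiber of each cell over $t'$ onto the fiber of that cell over $t''$. If $\mathcal D$ is adapted to $C_j$, it therefore maps $C_j[t']$ onto $C_j[t'']$, and $\omega_{j,p}(t')$ to $\omega_{j,p}(t'')$.

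Fix $I$. Among the pairs $(j,p)$ with $j\in I$ and $\omega_{j,p}(t)\le v$, choose one with the largest value, and call its function $\omega^-$. Among the pairs with $j\in I$ and $\omega_{j,p}(t)\ge v$, choose one with the smallest value, and call its function $\omega^+$. Ties are resolved by the smallest $j$. If there is no candidate, put $\omega^-\equiv-\infty$ or $\omega^+\equiv+\infty$, respectively. Let $J_0$ be the set of chosen indices $j$, so that $|J_0|\le2$.

If $\omega^-(t)=v$, both choices coincide, and we put $S(t'):=\{\omega^-(t')\}$. Otherwise we put $S(t'):=(\omega^-(t'),\omega^+(t'))$. For $i\le N$, define
$$C_i':=\{t'\mid S(t')\text{ is defined and }\chi_{C_i}(t',v')=\chi_{C_i}(z)\text{ for all }v'\in S(t')\}.$$
By the choice of $\omega^\pm$, we have $t\in C_i'$ for all $i\in I$.

By the observation, if a partition is adapted to $C_i$ and to all $C_j$, $j\in J_0$, then its base is adapted to $C_i'$. In particular, $C_1',\dots,C_N'$ have a common adapted partition. These sets depend on $I$ only through the chosen pairs. For each possible choice, fix a map $J'$ given by the induction hypothesis for these sets and the point $t$. Put
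$$J(I):=J_0\cup J'(I).$$
Property (i) is clear. If $J(I)\subset I'\subset I$, then the same pairs are chosen for $I'$, and $J'(I')=J'(I)$. This gives (ii).

Let $\mathcal D$ be as in (iii), and let $B$ be its base cell containing $t$. The base is adapted to all $C_j'$, $j\in J'(I)$. By induction, no $C_i'$ with $i\in I$ cuts $B$. Hence $B\subset C_i'$ for these $i$.

The finite values $\omega^\pm(t)$ are among the points $\xi_i(t)$, so the fiber of $\mathcal D(z)$ over $t$ lies in $S(t)$. By the observation, its fiber over any $t'\in B$ lies in $S(t')$. Thus $\chi_{C_i}$ is constant on $\mathcal D(z)$ for all $i\in I$. Lemma 3 is proved.

## 4 Sufficient Sample Size

We first bound the number of essentially different strategies on a fixed sample. Two points of $\mathbb R^d$ are *separated* by a set if exactly one of them belongs to it.

**Lemma 4.** *Let $\Phi$ be tame, $\delta\in(0,1)$ and $16d/\delta\le m<N$. Let $x^1,\dots,x^N$ satisfy $\kappa((x^i)_{i\in I})\le K$ for at least a quarter of the $m$-element sets $I\subset\{1,\dots,N\}$. If any two of the points $z_1,\dots,z_L$ are separated by more than $\delta N$ of the sets $C(x^i)$, then*
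$$L\le8K\left(\frac{em}{2d}\right)^{2d}.$$

*Proof.* Fix the partitions $\mathcal D_J$ for all $J\subset\{1,\dots,N\}$ with $|J|\le2d$. Call a cell *good* if at most $\delta N$ of the sets $C(x^i)$ cut it. A good cell contains at most one of the points $z_l$.

Fix $l$, and take the map of Lemma 3 for $z=z_l$. Choose an $m$-element set $I$ uniformly, then choose $i\notin I$ uniformly, and put $I^+=I\cup\{i\}$. If $i\notin J(I^+)$, then $J(I)=J(I^+)$, and $C(x^i)$ does not cut $\mathcal D_{J(I)}(z_l)$. Given $I^+$, the index $i$ is uniform in $I^+$. Hence $C(x^i)$ cuts this cell with probability at most $2d/(m+1)$.

The sets indexed by $I$ do not cut the cell. The expected number of sets cutting it is therefore at most $2dN/m\le\delta N/8$. By Markov's inequality, the cell is good with probability at least $7/8$.

Consequently, with probability at least $1/8$, we have $\kappa((x^i)_{i\in I})\le K$ and $z_l$ lies in a good cell of some $\mathcal D_J$ with $J\subset I$, $|J|\le2d$. For each $I$, the number of indices $l$ with this property is at most
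$$K\sum_{j\le2d}\binom mj\le K\left(\frac{em}{2d}\right)^{2d}.$$
Its expectation is at least $L/8$. Lemma 4 is proved.

**Theorem 1.** *Let $\Phi$ be tame, $\epsilon,\beta\in(0,1)$, $d=r+1$ and $m=\lceil128d/\epsilon\rceil$. Let $K$ satisfy*
$$\mathbf P'\{\kappa(X^1,\dots,X^m)\le K\}\ge\tfrac12.\tag{5}$$
*Then $\mathbf P'\{\Delta_N\le\epsilon\}\ge\beta$ whenever*
$$N\ge N(\epsilon,\beta,K):=\frac{256}{\epsilon^2}\left(2d\ln\frac{176}{\epsilon}+\ln\frac{16K}{1-\beta}\right).\tag{6}$$
*For every distribution $\mathbf P$, a finite $K$ satisfying (5) exists, and $\Delta_N\to0$ almost surely (a.s.).*

*Proof.* Put $\delta=\epsilon/8$. Since $m\le129d/\epsilon$, we have $em/(2d)\le176/\epsilon$, and (6) gives $N/m\ge20/\epsilon$.

The fraction of $m$-element sets $I$ with $\kappa((X^i)_{i\in I})\le K$ is a U-statistic with a kernel in $[0,1]$ and mean at least $1/2$. By Hoeffding's inequality [24, Section 5], such a statistic falls below its mean by $\tau$ with probability at most $\exp(-2\lfloor N/m\rfloor\tau^2)$. Thus the hypothesis of Lemma 4 on the sample fails with probability at most
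$$\exp(-\lfloor N/m\rfloor/8)\le\exp(-19/(8\epsilon))\le\epsilon/8.$$

Suppose that this hypothesis holds. Take a maximal family $z_1,\dots,z_L$ as in Lemma 4. Then
$$\ln(2L)\le\ln(16K)+2d\ln(176/\epsilon).$$
By maximality, every $z$ is separated from some $z_l$ by at most $\delta N$ sample sets. Let $\sigma_1,\dots,\sigma_N$ be independent symmetric signs. The maximal inequality for finitely many sub-Gaussian variables [25] gives
$$\mathbf E_\sigma\sup_z\Bigl|\frac1N\sum_{\nu=1}^N\sigma_\nu\chi_{C(X^\nu)}(z)\Bigr|\le\delta+\sqrt{\frac{2\ln(2L)}N}\le\frac\epsilon4.$$

For every sample, the left side is at most one. By symmetrization [25], $\mathbf E\Delta_N$ is at most twice its expectation. Hence
$$\mathbf E\Delta_N\le2(\epsilon/4+\epsilon/8)=3\epsilon/4.$$
Changing one observation changes $\Delta_N$ by at most $1/N$. The bounded differences inequality [25] now yields
$$\mathbf P'\{\Delta_N>\epsilon\}\le\exp(-N\epsilon^2/8)\le1-\beta.$$

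A finite $K$ exists by Lemma 2. For each $\epsilon$, the last exponential bound therefore holds for all large $N$. The Borel–Cantelli lemma gives $\Delta_N\to0$ a.s. Theorem 1 is proved.

The number $K$ plays the role that $|U|$ plays for finite strategy sets in [5]. Only a median of $\kappa$ enters, so no assumption on its tails is needed.

**Corollary 1.** *Let $\Phi$ be tame. If $\Delta_N\le\epsilon$, then the following assertions hold for all $\varphi$ and all $\alpha\in(\epsilon,1-\epsilon]$:*

1. *$|\alpha_N-\alpha^*|\le\epsilon$ and $\emptyset\ne U^{(N)}\subset U_{2\epsilon}$;*
2. *$\varphi^*(\alpha-\epsilon)\le\varphi_N\le\varphi^*(\alpha+\epsilon)$, and $\varphi_{\alpha-\epsilon}(v)\le\varphi^*(\alpha+\epsilon)$ for every $v\in V^{(N)}$.*

*For every distribution and every $\epsilon>0$, they hold a.s. for all large $N$. In particular, $\varphi_N\to\varphi^*(\alpha)$ a.s. for all $\alpha\in(0,1)$ outside a countable set.*

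*Proof.* The bound on $\Delta_N$ extends to $\varphi=-\infty$ by a limit and is trivial for $\varphi=+\infty$. The function $P^{(N)}_\varphi$ takes finitely many values, so $U^{(N)}\ne\emptyset$. The rest of assertion 1 is immediate. The definition of the quantile gives
$$\varphi_{\alpha-\epsilon}(u)\le\varphi^{(N)}_\alpha(u)\le\varphi_{\alpha+\epsilon}(u),\qquad u\in U,$$
which implies assertion 2. The remaining claims follow from Theorem 1, since the monotone function $\varphi^*(\cdot)$ has at most countably many discontinuities. Corollary 1 is proved.

Condition (5) involves the unknown distribution. However, the number $m$ does not, and so $K$ can be estimated from a pilot sample of known size.

**Theorem 2.** *Let $\Phi$, $\epsilon$, $\beta$, $m$ be as in Theorem 1, and let $q\in\mathbb N$. Draw $q$ independent pilot samples of size $m$, and let $\hat K$ be the largest of their values of $\kappa$. Then draw a new sample of size $N=\lceil N(\epsilon,\beta,\hat K)\rceil$. For every distribution $\mathbf P$, this sample satisfies $\Delta_N\le\epsilon$, and hence assertions 1 and 2 of Corollary 1, with probability at least $\beta-2^{-q}$.*

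*Proof.* Let $K^*$ be the least integer satisfying (5). Each pilot value is less than $K^*$ with probability less than $1/2$. Hence $\hat K\ge K^*$ with probability at least $1-2^{-q}$. On this event, apply Theorem 1 conditionally on the pilot samples. Theorem 2 is proved.

*Remark 1.* Any finite Borel upper bound for $\kappa$ can be used in Theorem 2. Neither compactness of $U$ nor semicontinuity of $\Phi$ is needed. The number of cells can be doubly exponential in $r$, so VC bounds remain preferable for polynomial data of bounded degree.

*Remark 2.* If $\Phi$ is tame and $|\Phi|\le R$, then its sample mean differs from its expectation by at most $2R\Delta_N$, uniformly in $u$. Now let a real-valued tame function be $R$-Lipschitz in $u\in\mathbb R^r$. Its Clarke directional derivative is a bounded tame function of the point and the unit direction, by Lemma 1. Hence the sample averages of its Clarke subdifferentials converge a.s. to their expectation, uniformly in the Hausdorff metric. For general Lipschitz functions, this is false [26].

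For a fixed confidence, Theorem 2 uses $O(r/\epsilon)$ pilot observations. To show that they are needed, consider the follower's problem and the leader's loss
$$(1+g(u,x))y_1+y_2\to\min_{y_1+y_2\ge1,\ y\ge0},\qquad\Psi(u,y,x)=y_2,\tag{7}$$
where $g\ge0$ is continuous in $u$ and Borel in $x$. The costs and the right-hand side are at least one, and the follower's optimal value equals one. Thus the conditions of [4, Corollary 1] hold. We have $\Phi=0$ if $g=0$, and $\Phi=1$ otherwise. We use the level $\varphi=0$.

A *decision rule* is a universally measurable map $\hat u_N\colon\mathcal X^N\to U$. A *two-stage rule* with $m$ pilot observations selects a finite total size $N\ge m$ as a universally measurable function of $X^1,\dots,X^m$, and returns $\hat u=\hat u_N(X^1,\dots,X^N)$.

**Theorem 3.** *For every $r\ge1$, there is a problem (7) with $U=[0,1]^r$ and $g$ analytic in $u$ that has the following property. If $0<\epsilon\le1/4$ and $0\le m\le r/(32\epsilon)$, then for every two-stage rule with $m$ pilot observations there is a distribution under which $\mathbf P'\{\hat u\in U_\epsilon\}<1/2$.*

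*Proof.* Put $n=r-1$, and write $u=(t,w)$ with $w\in[0,1]^n$. A realization $x$ consists of a vector $a\in[0,1]^n$ and a sequence $(f_j)_{j\ge0}$ in $[-r,r]$. Define
$$g(u,x)=\bigl(a^\top w-f(t)\bigr)^2,\qquad f(t)=\sum_{j\ge0}f_j(t/2)^j.$$

Take $D\in\mathbb N$, a small $\eta\ge0$, a point $\theta$ of the grid $T=\{1/D,2/D,\dots,1\}$, and a curve
$$\gamma(t)=\tfrac12\sum_{j\ge0}\gamma_j(t/2)^j,\qquad\gamma_j\in[0,1]^n.$$
These parameters define a distribution as follows. Let $Z\subset T$ contain $\theta$, and contain each other grid point independently with probability $1/2$. Put $p_Z(t)=\prod_{v\in Z}(t-v)$. Independently of $Z$, the observation is *informative* with probability $4\epsilon$. In that case $a$ is uniform on $[0,1]^n$ and
$$f=a^\top\gamma+\eta p_Z.$$
Otherwise $a=0$ and $f\equiv1$. For given $D$ and small $\eta$, all coefficients $f_j$ lie in $[-r,r]$.

Let $\eta>0$. If $w\ne\gamma(t)$, then $P_0(t,w)=0$, because $a$ has a density in an informative observation. If $w=\gamma(t)$, then $P_0(t,w)$ equals $4\epsilon$ times the probability that $t\in Z$. Hence $\alpha^*=4\epsilon$, and every strategy in $U_\epsilon$ has $t=\theta$.

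Now choose $\theta$ and all $\gamma_j$ independently and uniformly. Let $Q_\eta$ be the resulting law of the pilot sample. The law $Q_0$ does not depend on $D$. Choose $N_0\ge m$ with $Q_0\{N>N_0\}\le1/8$, and then put $D=2^{N_0+4}$.

By Markov's inequality, the pilot sample contains at least $r$ informative observations with probability at most $4\epsilon m/r\le1/8$. Condition on which observations are informative and on their vectors $a^\nu$ and sets $Z^\nu$. If there are at most $n$ of them, the vectors $a^\nu$ are a.s. linearly independent. Then there is a polynomial curve $h$ with $(a^\nu)^\top h=p_{Z^\nu}$ for all informative $\nu$.

In this case, the pilot sample is obtained from the one with $\eta=0$ by replacing $\gamma$ with $\gamma+\eta h$. This shifts finitely many independent uniform coordinates. The total variation distance between the laws of $\gamma$ and $\gamma+\eta h$ therefore tends to zero as $\eta\to0$. By dominated convergence, we can fix $\eta>0$ with
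$$Q_\eta\{N>N_0\}\le\tfrac18+\tfrac18+\tfrac1{16}.$$

On the event $N\le N_0$, the rule receives information about $\theta$ only through $Z^1,\dots,Z^{N_0}$. Fix $\gamma$, the informative positions and the vectors $a^\nu$, all of which are independent of $\theta$ and these sets. There are at most $2^{DN_0}$ tuples of sets, and each determines at most one guess for $\theta$. The joint probability of a given tuple and a given value of $\theta$ is at most $D^{-1}2^{-(D-1)N_0}$. Thus the probability that $N\le N_0$ and the guess is correct is at most $2^{N_0}/D=1/16$.

The probability of $\hat u\in U_\epsilon$, averaged over $(\theta,\gamma)$, is therefore at most $3/8$. For some $(\theta,\gamma)$ it is less than $1/2$. Theorem 3 is proved.

For $m=0$, Theorem 3 shows that analytic data admit no sample size that is fixed in advance and valid for all distributions.

## 5 Smoothness of the Data and Convergence of the Sample Approximations

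Let $1=M_0\le M_1\le\cdots$ be a *strongly log-convex* sequence, which means that $(M_n/n!)$ is logarithmically convex. A function on a cube belongs to the Denjoy–Carleman class $C^M$ if it has a smooth extension $f$ to a neighborhood of the cube such that, for some $H>0$,
$$|\partial^\gamma f|\le H^{|\gamma|+1}M_{|\gamma|}$$
for all multi-indices $\gamma$. By the Denjoy–Carleman theorem, this class is quasianalytic if and only if
$$\sum_{n\ge1}M_{n-1}/M_n=\infty.\tag{8}$$
The analytic class $M_n=n!$ satisfies (8). The Gevrey classes $M_n=(n!)^\sigma$ with $\sigma>1$ do not.

Denote by $\mathcal P(M)$ the class of problems with $U=[0,1]^r$ for some $r$, a loss $\Psi$ that is a linear function of $y$ alone, and a linear follower whose coefficients are Borel in $x$ and belong to $C^M$ as functions of $u$. The constant $H$ may depend on $x$.

**Theorem 4.** *Let $M$ be a strongly log-convex sequence as above.*

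1. *If (8) holds, then $\Phi$ is tame for every problem in $\mathcal P(M)$. Hence Theorems 1 and 2 and Corollary 1 hold for every distribution.*
2. *If (8) fails, then $\mathcal P(M)$ contains a problem (7) with $U=\mathcal X=[0,1]$, and with $g\in C^M$ jointly in $(u,x)$, that has the following property. For every sequence of decision rules $(\hat u_N)$, there is a distribution under which $\alpha^*=1$ and $\varphi^*(\alpha)=0$, but a.s.*
$$P_0(\hat u_N)=0,\qquad\varphi_\alpha(\hat u_N)=1\qquad\text{for all }N\in\mathbb N,\ \alpha\in(0,1].$$

*Proof.* Suppose that (8) holds. By the theorem of Rolin, Speissegger and Wilkie [20, Theorem 1], the functions of class $C^M$ on cubes generate an o-minimal structure. The coefficients are jointly Borel, since they are continuous in $u$ and Borel in $x$. Assertion 1 now follows from Lemma 1.

Suppose that (8) fails. We first show that every closed set $Z\subset\mathbb R$ is the zero set of a smooth function $\psi_Z\ge0$ with $|\psi_Z^{(n)}|\le M_n$ for all $n$.

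We use the following fact [27, Theorem 1.3.5]. For any summable sequence $\ell_0\ge\ell_1\ge\dots>0$, there is a smooth function $\psi\ge0$ with integral one, support in $[0,\sum_j\ell_j]$, and
$$|\psi^{(n)}|\le\frac{2^n}{\ell_0\cdots\ell_n}.$$
Take $\ell_0=\eta>0$ and $\ell_j=\min\{\eta,2M_{j-1}/M_j\}$ for $j\ge1$. This sequence is nonincreasing because $M$ is logarithmically convex. Its sum tends to zero as $\eta\to0$. For fixed $\eta$, we have $\ell_j=2M_{j-1}/M_j$ for all large $j$, so $|\psi^{(n)}|$ is at most a constant multiple of $M_n$.

After division by this constant, we obtain nonzero functions $\psi\ge0$ with arbitrarily short support and $|\psi^{(n)}|\le M_n$. Choose countably many translates $\psi_1,\psi_2,\dots$ of such functions, supported outside $Z$, whose positivity sets cover $\mathbb R\setminus Z$. Then $\psi_Z=\sum_i2^{-i}\psi_i$ has the required properties.

Write the points of the Cantor set as $v=\sum_{j\ge1}2v_j3^{-j}$ with $v_j\in\{0,1\}$. Let $Z(j,i)$ be the closed set of these points with $v_j=i$. Define
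$$g(u,x)=\sum_{j\ge1}2^{-j-1}\Bigl(\psi_{Z(j,1)}(u)\,\psi_{Z(2j-1,0)}(x)+\psi_{Z(j,0)}(u)\,\psi_{Z(2j,0)}(x)\Bigr).$$
Logarithmic convexity gives $M_pM_q\le M_{p+q}$. Hence $|\partial^\gamma g|\le M_{|\gamma|}$, and $g\in C^M$.

For a point $\theta$ of the Cantor set, let $\mathbf P_\theta$ be the law of the Cantor point $X$ with digits
$$X_{2j-1}=\zeta_j\theta_j,\qquad X_{2j}=\zeta_j(1-\theta_j),$$
where the $\zeta_j$ are independent fair bits. Then $g(u,X)=0$ if and only if $u\in Z(j,\theta_j)$ for every $j$ with $\zeta_j=1$. Consequently,
$$P_0(u)=2^{-|\{j\,\mid\,u\notin Z(j,\theta_j)\}|}.\tag{9}$$
Taking $u=\theta$ gives $\alpha^*=1$ and $\varphi^*(\alpha)=0$.

Now let the digits of $\theta$ also be independent fair bits, and fix $N$. Let $T$ be the set of indices $j$ with $\zeta^1_j=\dots=\zeta^N_j=0$, where $\zeta^\nu$ generates $X^\nu$. This set is a.s. infinite.

Condition on $\zeta^1,\dots,\zeta^N$ and on the digits $\theta_j$ with $j\notin T$. This determines the sample, and hence $\hat u_N$, while the digits $\theta_j$ with $j\in T$ remain independent and fair. Since $Z(j,0)$ and $Z(j,1)$ are disjoint, the events
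$$\{\hat u_N\notin Z(j,\theta_j)\},\qquad j\in T,$$
are conditionally independent, and each has probability at least $1/2$. Infinitely many of them occur a.s. By (9), $P_0(\hat u_N)=0$ a.s.

By Fubini's theorem, for almost every $\theta$ this equality holds a.s. under $\mathbf P_\theta$, simultaneously for all $N$. Since $\Phi$ takes only the values 0 and 1, it implies $\varphi_\alpha(\hat u_N)=1$. Theorem 4 is proved.

*Remark 3.* Assertion 2 agrees with [4, Theorem 4]. In this example, $\alpha_N=\alpha^*=1$ and the sets $U^{(N)}$ shrink to the optimal strategy $\theta$. However, $P_0$ is only upper semicontinuous. Thus the optimal values and the strategies both converge, while every strategy actually selected succeeds with probability zero.

## 6 Conclusion

A sufficient sample size was obtained for both criteria when the data are Borel and are definable in a fixed o-minimal structure for each realization. For a fixed confidence, this size can be determined from $O(r/\epsilon)$ pilot observations, and for the probabilistic criterion this order cannot be improved. For linear followers with coefficients in a strongly log-convex Denjoy–Carleman class, quasianalyticity separates convergence under all distributions from the existence of a problem that no procedure can solve.

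The results concern the number of observations; the cost of bounding $\kappa$ and of solving the sample problems was not studied. For the quantile criterion, the guarantee involves a shift of the probability level. The counterexample in Theorem 4 uses singular distributions and ties in the follower's problem. It remains open whether the number of cylindrical cells in Theorem 1 can be replaced by a smaller, coordinate-free quantity, such as a sum of Betti numbers.
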